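# Regret vs. Communication in the Worst Case: One Round Suffices for Distributed Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** $M$ players pull the arms of one $K$-armed stochastic bandit for $T$ rounds, and any of them may call a communication round in which all observations are pooled. We show that a single such round gives regret $O(\sqrt{KMT})$, the minimax rate under unlimited communication, whenever $M\le K/\ln^7K$. No bounded number of rounds achieves this unless $M=O(K/\ln K)$. We then determine the whole trade-off up to logarithmic factors. With $R\ge1$ communication rounds and a known horizon, the minimax regret is $\sqrt{KMT}\,(1+M/K)^{2^{-R-1}}$. If the rounds must be scheduled, it is $\sqrt{KMT}\,M^{2^{-R-1}}$. If the horizon is unknown and $R$ is fixed, it is $\sqrt{KMT}+M\sqrt{K^{1/(R+1)}T}$. The lower bounds allow messages of any size and account for the information carried by silence.

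## 1 Introduction

There are $K\ge2$ arms and $M\ge 2$ players. Arm $a$ has an unknown reward distribution on $[0,1]$ with mean $\mu_a$. In round $t$, player $p$ pulls an arm $A_{p,t}$ and privately observes an independent reward from it. At the end of a *communication round*, the players pool all they have seen. Fix a best arm $a^*$, let $\mu^*=\mu_{a^*}$, and call $\Delta_a=\mu^*-\mu_a$ the *gap* of $a$. The *loss* of a player is the sum of the gaps of the arms it pulls, and the regret is

$$\mathscr R_T=\mathbb E\sum_{t=1}^T\sum_{p=1}^M\Delta_{A_{p,t}}.$$

The minimax regret has order $M\sqrt{KT}$ without communication and $\sqrt{KMT}$ with unlimited communication [2, 3].

Liu, Chen and Zhang [10] showed that, for a known horizon, one communication round gives the optimal regret constant on a fixed Bernoulli instance as $T\to\infty$. They left open what happens in finite time. We answer the worst-case form of this question, in which the gaps, the number of arms and the number of players may all depend on the horizon.

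### 1.1 Related Work

The protocols known to approach the rate $\sqrt{KMT}$ use a growing number of communication rounds. Wang et al. [15] obtain regret $O(\sqrt{KMT\ln T})$ with $O(\ln(KM))$ phases of communication. For $K\gg M$, Agarwal et al. [1] obtain $\tilde O(\sqrt{(K/M+M)T})$ per player with $O(\ln T)$ rounds. Batched elimination [6, 11] comes within logarithmic factors using $O(\ln\ln(MT))$ rounds.

Karpov and Zhang [8] prove gap-dependent trade-offs when each communication round is scheduled at the previous one. Protocols in which a player triggers communication from its own data are common, as in [16] and the DisLinUCB protocol of [15], but they fall outside the model of [8]. Round complexity for best arm identification is studied in [7, 14].

Several of our ingredients are borrowed. Over-exploring before the only communication round is the idea of [10]. Hillel et al. [7] give each player a random subset of arms and let it resample its favorite. We also use successive elimination [5], geometrically shrinking random subsets [17], a sampling argument in the style of Clarkson [4], the batch grid of [6, 11], an index whose bonus is inversely proportional to the number of pulls [13], and unequal bonuses [9]. The new elements are the rule that decides when to communicate and the analysis of silence.

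## 2 Triggered and Scheduled Protocols

**Definition 1 (Protocol).** The players share a random seed that is independent of the rewards. After each pull, a player may *call*. A round is a communication round if at least one player calls in it. A player's pulls and calls are functions of the seed, of all observations up to the last communication round, and of its own later observations.

- An *$R$-round protocol* has at most $R$ communication rounds on every run.
- A protocol is *scheduled* if calls do not depend on observations made since the last communication round. To stress that a protocol need not be scheduled, we call it *triggered*.
- A protocol is *anytime* if it does not depend on $T$.

The fixed communication sets of [10] and the protocols of [8] are scheduled. Throughout, $c$ and $C$ denote positive universal constants, and

$$L=\lceil4\ln(KM)\rceil .$$

## 3 A Single Call: A Dilemma

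The following informal example shows why it is not enough to split the arms and call when someone finds a good one.

**Example 1.** Let $M=K$, so that the target loss is $\sqrt T$ per player. A hidden set $S$ of $\sqrt K$ arms beats the others by $K^{1/4}/\sqrt T$. One arm of $S$ is better by a further $K^{1/16}/\sqrt T$.

Most players cannot afford to find $S$ alone, so the call must come by about round $T/K^{1/4}$. If the pulls were spread evenly, the pooled data would then have accuracy $K^{1/8}/\sqrt T$. This reveals $S$ but not its best arm. No call is left, and each player loses about $K^{1/16}\sqrt T$.

The way out is that a call is needed only when good arms are rare. In that case each player holds few of them and can over-explore them all. In the example, about $K^{1/4}$ players find each arm of $S$ before the call, and together they can pull it about $T$ times.

Section 4 makes this work at all scales at once. Section 5 treats any number of rounds. The results, for $T\ge KM$ and up to logarithmic factors, are as follows.

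| Protocols with $R\ge1$ rounds | Minimax regret | Theorems |
|---|---|---|
| triggered, known horizon | $\sqrt{KMT}\,(1+M/K)^{2^{-R-1}}$ | 2, 4, 6 |
| scheduled, known horizon | $\sqrt{KMT}\,M^{2^{-R-1}}$ | 4, 6 |
| triggered, anytime (fixed $R$, worst horizon) | $\sqrt{KMT}+M\sqrt{K^{1/(R+1)}T}$ | 7 |

## 4 The Thinning Strategy

**Theorem 2.** *For all $K,M,T$ there is a one-round protocol under which, on every instance, every player has expected loss at most*

$$C\sqrt{(K/M+L^7)\,T}.$$

*In particular, $\mathscr R_T\le C\sqrt{KMT}$ whenever $M\le K/\ln^7K$.*

Each player runs elimination on a private *block* of arms together with a common *pool*. Both are halved whenever the accuracy doubles. A player calls when halving the pool would remove its last good arm.

The seed provides two independent uniformly random orderings of the arms. For an integer $n\in[K/M,K]$, the block $B^p(n)$ consists of the $n$ cyclically consecutive arms of the first ordering that start at position $\lfloor pK/M\rfloor$. The pool $Q(q)$ consists of the first $q$ arms of the second ordering.

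**Procedure Thin$(n,q,J,N)$.** The parameters are integers with $K/M\le n\le K$, $0\le q\le n$ and $J,N\ge1$. For $1\le\ell\le J$ put

$$d_\ell=2^{-\ell},\qquad n_\ell=\min\{K,n2^{J-\ell}\},\qquad B^p_\ell=B^p(n_\ell),\qquad Q_\ell=Q(n_\ell).$$

Put also $Q_{J+1}=Q(q)$ and $m_\ell=2\min\{n_\ell,\lceil8Ln_\ell/|Q_{\ell+1}|\rceil\}$, where division by zero gives $\infty$. Level $\ell$ is *open* if $|Q_{\ell+1}|<K$. Player $p$ starts with the active set $\mathcal A^p_1=B^p_1\cup Q_1$. At level $\ell=1,\dots,J$ it does the following.

1. *Estimate.* Pull each active arm $(L+J-\ell)4^\ell$ times. An arm *survives* if its average is within $6d_\ell$ of the player's largest average.
2. *Over-explore.* If the level is open, take the $m_\ell$ active arms with the largest averages (all of them, if there are fewer). Pull each $\lceil2KN/(Mn_\ell)\rceil$ more times.
3. *Call or thin.* Call if no survivor lies in $Q_{\ell+1}$. Otherwise, if $\ell<J$, let $\mathcal A^p_{\ell+1}$ be the set of survivors in $B^p_{\ell+1}\cup Q_{\ell+1}$.

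To stay synchronized, a player pads steps 1 and 2 to the lengths they would have with $2n_\ell$ and $m_\ell$ arms. It does so by pulling active arms and discarding the rewards.

A call ends the procedure. The players then pool the samples from step 2 of that level and consider the arms with at least $N$ samples. The output $H$ consists of those whose pooled average is within $2\sqrt{L/N}$ of the largest. If no arm has $N$ samples, $H$ consists of one active arm.

**Lemma 3.** *Let $\Phi=nL^22^J+(L^2+m_J)\frac{KN}{Mn}2^{-J}$. There is an event $\mathcal G$ with the following properties.*

*(a) On $\mathcal G$, each player loses at most $C\Phi$ during Thin.*

*(b) On $\mathcal G$, if there is a call, then $a^*\in H$ and all gaps in $H$ are at most $4\sqrt{L/N}$.*

*(c) On $\mathcal G$, if there is no call, then all gaps in every $\mathcal A^p_J$ are at most $32\cdot2^{-J}$. A best arm of $Q(q)$ has gap at most $8\cdot2^{-J}$ and lies in every $\mathcal A^p_J$. Moreover $a^*\in\mathcal A^p_J$ whenever $a^*\in B^p(n)$.*

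*(d) Suppose that after Thin the players pull only arms that were active for some player at the last level performed. Then $\mathcal G^c$ contributes at most $C\Phi+CT2^{-J}/(KM)^3$ to a player's expected loss over $T$ rounds.*

*Proof sketch.* If nobody calls, a player holding $a^*$ has certified that the next pool contains a good arm. This keeps every player's loss small. If somebody calls, the next pool misses all good arms, so they are rare. Every player holding $a^*$ has then over-explored it. Halving the blocks keeps the cost of a level roughly constant. Appendix B gives the full proof.

Thin alone loses logarithmic factors. To remove them, we stop it early and finish with an index policy.

**The one-round protocol.** Let $n=\max\{\lceil K/M\rceil,128L^7\}$ and suppose that $n\le\min\{K,T\}$. The other cases need no communication. Put

$$\varepsilon=\sqrt{n/T},\qquad h=1/\varepsilon,\qquad \rho=\varepsilon T=nh,\qquad q=\lceil n/L^3\rceil,\qquad N=\lceil L/\varepsilon^2\rceil .$$

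Let $J\ge0$ be the least integer with $2^{-J}\le L^2\varepsilon$, and run Thin$(n,q,J,N)$. If $J=0$, skip it and put $\mathcal A^p_J=[K]$. If Thin ends with a call, everyone pulls an arm of $H$ from then on. Otherwise player $p$ continues with fresh samples.

1. *Baseline.* Pull each arm of $\mathcal A^p_J\cap Q(q)$ exactly $N$ times, padding to $qN$ rounds. Let $a_p$ be the arm with the largest average, and let $\hat\beta_p$ be that average.
2. *Race.* Restart the clock at $t=1$. An arm of $\mathcal A^p_J\cap B^p(n)$ with $j$ pulls in the race and reward sum $S$ has index $(S+h)/j$, which is infinite if $j=0$. After $N$ pulls the arm is *finished*, and its average is its *value*. In each round, pull the unfinished arm of largest index if that index exceeds $\hat\beta_p+2\varepsilon$. Otherwise pull $a_p$ and discard the reward.
3. *Call.* Let $V_p$ be the largest of $\hat\beta_p$ and the values of the player's finished arms. Call as soon as $t\,(V_p-\hat\beta_p-2\varepsilon)\ge6\rho$. After a call, everyone pulls the arm that attains $\max_pV_p$.

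*Proof sketch of Theorem 2.* Let $g$ be the gap of the best arm in the pool. If $g=O(\varepsilon)$, the baseline is good enough whether or not anyone calls. Otherwise a player holding $a^*$ finishes it by round $6\rho/g$ of the race. Nobody can call before that round, and this player calls by about round $12\rho/g$. Waiting therefore costs $O(\rho)$, and the call reveals an arm of gap at most $2\varepsilon$. Appendix C gives the full proof.

## 5 Strategies with Several Rounds

We begin with the lower bound. Its constant does not depend on $R$.

**Theorem 4.** *Let $R\ge1$ and $T\ge KM$. For every $R$-round protocol there is a Bernoulli instance on which*

$$\mathscr R_T\ge c\sqrt{KMT}\,\Big(1+\frac{M\kappa}{K}\Big)^{2^{-R-1}},\qquad\kappa=\frac{\ln^2K}{\ln(KM)}.$$

*For scheduled protocols the same holds with $\kappa=K$. Both claims remain true if only the expected number of communication rounds is at most $R$.*

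Thus one scheduled round loses a factor $M^{1/4}$, so triggering is essential in Theorem 2. Also, $M\kappa/K$ is bounded only if $M=O(K/\ln K)$. The range of $M$ in Theorem 2 is therefore optimal up to the power of the logarithm.

Call an interval of rounds *silent* if it contains no communication round. Silence is informative, because it depends on the private data of all $M$ players. The next lemma limits what it can reveal. Let $P_0$ be the Bernoulli instance with all means $1/2$, and let $P_a$ raise the mean of arm $a$ by $\delta\in(0,1/4]$.

**Lemma 5.** *Let $\kappa$ be as in Theorem 4, let $0\le s<t$ be integers, and let $0<\pi\le1/2$ and $\gamma=2^{-25}\pi^6$. Suppose that $(s,t]$ is silent with $P_0$-probability at least $\pi$, and that*

$$\delta^2Ms\le\gamma K,\qquad\delta^2t\le\gamma\kappa .$$

*Then $\mathscr R_t\ge\pi M(t-s)\delta/8$ under some $P_a$.*

*Proof sketch of Theorem 4.* Cut the horizon into $R+1$ intervals. One of them is silent on every run. The first condition of Lemma 5 hides the best arm from the data pooled before that interval. The second hides it from each player and from the calls. We choose the intervals so that Lemma 5 gives the same bound for each. Appendix D proves both statements.

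### 5.1 Protocols for a Known Horizon

**Theorem 6.** *Let $R\ge1$ and let $n\in[K/M,K]$ be an integer. There is an $R$-round protocol such that, on every instance,*

$$\mathscr R_T\le CL^{5/4}\sqrt{KMT}\,(Mn/K)^{2^{-R-1}}+CMnL^2 .$$

*If $n=K$, its communication rounds are fixed in advance.*

For $T\ge KM$, the choices $n=\lceil K/M\rceil$ and $n=K$ match the two bounds of Theorem 4 up to a power of $\ln(KM)$. No logarithm of $T$ is lost.

*Proof sketch.* Run Thin with an empty last pool, which forces a call. Whenever the call comes, it gives the same accuracy. The other $R-1$ rounds are spent on batched elimination. See Appendix E.

### 5.2 Protocols for an Unknown Horizon

**Theorem 7.** *Let $R\ge1$.*

*(a) There is an anytime $R$-round protocol such that, on every instance and for every $T$,*

$$\mathscr R_T\le CM\sqrt{\big(K/M+K^{1/(R+1)}\big)\,T\ln(KMT)} .$$

*(b) Suppose that $K^{1/(R+1)}\ge8(R+1)$. For every anytime $R$-round protocol there are a horizon $T\in[4KM,(4KM)^{R+1}]$ and a Bernoulli instance with*

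$$\mathscr R_T\ge\frac{c}{(R+1)^2}\,M\sqrt{\big(K/M+K^{1/(R+1)}\big)\,T}.$$

Up to logarithms, one round thus matches full communication for $M\le K$ if the horizon is known, and only for $M\le\sqrt K$ if it is not.

*Proof sketch.* Let $b\approx K^{1/(R+1)}$. The players keep a pool of $b$ candidates and call when it is clearly beaten. Each call shrinks the candidate set by a factor $b$ in expectation, so after $R$ calls each player can continue alone. For the lower bound, the identity of the best arm is revealed in $R+1$ pieces at widely separated times. See Appendix F.

## 6 Discussion

**Message size.** The protocol of Theorem 2 does not need whole histories. Each player sends a server $O(L^4)$ pairs consisting of an arm and an average. The server returns the name of one arm.

**Logarithmic factors.** The largest $M$ for which one round gives regret $O(\sqrt{KMT})$ lies between orders $K/\ln^7K$ and $K/\ln K$. We have not determined the exponent, and our constants are far too large for practical use.

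**Worst case and fixed instances.** Our protocols target the minimax regret. We do not claim that they also attain the fixed-instance constant of [10].

## Appendix A: Preliminaries

A protocol stops at round $T$ even if it is in the middle of a procedure. Gaps are nonnegative, so a bound on the loss of a completed procedure also bounds the loss of an interrupted one.

### A.1 Tools From Single-Player Bandits

Let $S_a(j)$ be the sum of the first $j$ terms of an i.i.d. sequence of rewards of arm $a$.

**Lemma 8.** *For $\varepsilon,h>0$, define*

$$Y_a=\sup_{j\ge0}\big(S_a(j)-(\mu_a+\varepsilon)j\big),\qquad Z_a=\sup_{j\ge1}\Big(\mu_a-\frac{S_a(j)+h}{j}\Big)_+ .$$

*Then $\mathbb Ee^{4\varepsilon Y_a}\le2$ and $\mathbb EZ_a\le1/(8h)$.*

*Proof.* For $x>0$, Hoeffding's lemma shows that $\exp\big(8x[\pm(S_a(j)-\mu_aj)-xj]\big)$ is a supermartingale. By Ville's inequality, $\Pr(Y_a>y)\le e^{-8\varepsilon y}$ and $\Pr(Z_a>x)\le e^{-8xh}$. Integrating these tails gives the claims. ∎

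**Lemma 9.** *A single player makes $\tau$ pulls from a set $A$. It always pulls the arm with the largest index $(S_a(j_a)+h_a)/j_a$, where $h_a>0$ and $j_a$ counts the earlier pulls of $a$. If $a^*\in A$, its expected loss is at most $\tau/(8h_{a^*})+\sum_{a\in A}(h_a+1)$.*

*Proof.* The index of $a^*$ never falls below $\theta=\mu^*-Z_{a^*}\le1$, where $Z_{a^*}$ is defined with $h=h_{a^*}$. If $a$ is pulled $j\ge1$ times in all, its last pull shows that $S_a(j-1)+h_a\ge\theta(j-1)$. Hence $S_a(j)\ge\theta j-h_a-1$. Sum over the arms and take expectations. ∎

**Lemma 10.** *Let $P$ be a Bernoulli instance. Let $P_1,\dots,P_b$ be obtained from it by raising by $\delta$ the means in one of $b$ disjoint sets of arms, and suppose all means lie in $[1/4,3/4]$. For any adaptive procedure with at most $\tau$ pulls, the laws of its history satisfy*

$$\frac1b\sum_i\mathrm{TV}(P,P_i)\le\sqrt{3\delta^2\tau/b}.$$

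*Proof.* This is the argument of [3]. Each pull of a raised arm contributes at most $16\delta^2/3$ to the Kullback–Leibler divergence. By the chain rule, $\sum_i\mathrm{KL}(P\|P_i)\le6\delta^2\tau$. Apply the inequalities of Pinsker and Jensen. ∎

For $MT\ge K$, apply Lemma 10 to the instances $P_0,P_1,\dots,P_K$ of Section 5, with $\tau=MT$ and $\delta=\frac18\sqrt{K/(MT)}$. On average over $a$, a given pull under $P_a$ is of arm $a$ with probability at most $1/K+\sqrt3/8<3/4$. So every protocol has, on some Bernoulli instance,

$$\mathscr R_T\ge\sqrt{KMT}/32. \tag{A.1}$$

We also use Pinelis's inequality [12, Theorem 3.5]. If a martingale in Euclidean space starts at $0$ and takes at most $t$ steps, each of norm at most $\sigma$, then its norm reaches $r$ with probability at most $2\exp(-r^2/(2t\sigma^2))$.

### A.2 Blocks and Pools

**Lemma 11.** *(a) Every arm lies in at least $\lfloor Mn/K\rfloor\ge Mn/(2K)$ of the blocks $B^p(n)$.*

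*(b) Let $B$ and $Q$ be uniformly random sets of $n$ and $q$ arms, where $1\le q\le n$. With probability at least $1-2e^{-L}$, at most $\lceil8Ln/q\rceil$ arms of $B$ are strictly better than every arm of $Q$.*

*Proof.* (a) Position $i$ lies in $B^p(n)$ exactly when $pK/M\in[i-n+1,i+1)$ modulo $K$. The $M$ points $pK/M$ are equally spaced on this circle, and $Mn/K\ge1$.

(b) The claim is trivial if $q<L$. Otherwise $Q$ misses the $\lceil KL/q\rceil$ best arms with probability at most $(1-L/q)^q\le e^{-L}$. If it does not miss them, all arms better than $Q$ lie in the set $U$ of the $\lceil KL/q\rceil-1$ best arms. With $j=\lceil8Ln/q\rceil$,

$$\Pr(|B\cap U|\ge j)\le\binom nj(L/q)^j\le(e/8)^j\le e^{-L}.\qquad∎$$

## Appendix B: Proof of Lemma 3

Level $\ell$ *fails* if it is performed and one of the following happens.

- (F1) Some average in step 1 differs from its mean by more than $d_\ell$.
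- (F2) The level is open, and some $B^p_\ell\cup Q_\ell$ has more than $m_\ell$ arms that are strictly better than every arm of $Q_{\ell+1}$.
- (F3) The level is open, and some arm with at least $N$ samples in step 2 has a pooled average that differs from its mean by more than $\sqrt{L/N}$.

Let $\mathcal G$ be the event that no level fails. By Hoeffding's inequality, (F1) has probability at most $2KMe^{-2(L+J-\ell)}$. The sample sizes of step 2 are fixed before it starts, so (F3) has probability at most $2Ke^{-2L}$. By Lemma 11(b), applied to each block and to $Q_\ell$, (F2) has probability at most $2(M+1)e^{-L}$. It is impossible if $Q_{\ell+1}$ is empty.

When (F1) does not occur, two facts hold for each player:

- (S1) Every active arm of gap at most $4d_\ell$ survives.
- (S2) The mean of a survivor is at most $8d_\ell$ below the mean of any active arm.

**Step 1: an invariant.** Suppose level $\ell$ is performed and no earlier level fails. We claim that, for every $p$:

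- (I1) All gaps in $\mathcal A^p_\ell$ are at most $32d_\ell$.
- (I2) Every arm of $B^p_\ell\cup Q_\ell$ with gap at most $8d_\ell$ lies in $\mathcal A^p_\ell$.

Both are clear for $\ell=1$. Suppose they hold at level $\ell$, and that this level neither fails nor has a call. By Lemma 11(a) and (I2), $a^*$ is active for some player. That player has a survivor $w\in Q_{\ell+1}$, and (S2) gives $\Delta_w\le8d_\ell$. By (I2), $w$ is active at level $\ell$ for every player. By (S2) again, all survivors of all players have gap at most $16d_\ell=32d_{\ell+1}$. This is (I1) at the next level. Property (I2) follows from (S1), because blocks and pools are nested and $8d_{\ell+1}=4d_\ell$.

At $\ell=J$, the existence of $w$, together with (I1) and (I2), proves part (c).

**Step 2: what a call reveals.** Suppose that $\mathcal G$ holds and someone calls at level $\ell$. By (I2) and (S1), $Q_{\ell+1}$ has no arm of gap at most $4d_\ell$. The level is open and (F2) does not occur, so each player has at most $m_\ell$ active arms of gap at most $4d_\ell$.

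Take a player with $a^*\in B^p_\ell$. Any arm whose average is at least that of $a^*$ has gap at most $2d_\ell$. Hence this player over-explores $a^*$. There are at least $Mn_\ell/(2K)$ such players, so $a^*$ has at least $N$ pooled samples. Since (F3) does not occur, part (b) follows.

**Step 3: the loss.** By (I1), and with $i=J-\ell$, the estimation steps cost each player at most

$$\sum_\ell2n_\ell(L+J-\ell)4^\ell\cdot32d_\ell\le64\cdot2^J\sum_{i\ge0}(L+i)\min\{n,K2^{-i}\}\le CnL^22^J .$$

An open level satisfies $n2^{J-\ell}\le2K$. So there are at most $L$ open levels, and each has $d_\ell/n_\ell\le2^{1-J}/n$. Also $m_\ell\le32L$ for $\ell<J$, and $m_\ell\le2n_\ell$ always. Over-exploration therefore costs at most

$$\sum_{\ell\text{ open}}32d_\ell m_\ell\Big(1+\frac{2KN}{Mn_\ell}\Big)\le CnL^22^J+C(L^2+m_J)\frac{KN}{Mn}2^{-J}.$$

This proves part (a).

**Step 4: failures.** Suppose the first failure is at level $\ell$. The earlier levels cost at most $C\Phi$. Every later pull lies in $\bigcup_p\mathcal A^p_\ell$, so by (I1) these pulls cost at most $32d_\ell T$. Since $\sum_{\ell\text{ open}}2^{J-\ell}\le4K$,

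$$\sum_\ell32d_\ell T\Pr(\text{level $\ell$ fails})\le CT2^{-J}\Big(KMe^{-2L}\sum_{i\ge0}(2/e^2)^i+KMe^{-L}\Big)\le\frac{CT2^{-J}}{(KM)^3}.$$

This proves part (d). ∎

## Appendix C: Proof of Theorem 2

We show that each player's expected loss is at most $C\sqrt{nT}$. If $n>T$, this is trivial. If $K<n\le T$, each player uses Lemma 9 alone with $h_a=\sqrt{T/K}$. So assume $n\le\min\{K,T\}$. Then $\varepsilon\le1$ and $\rho=\sqrt{nT}\ge n$.

**Step 1: the cost of Thin.** If $J\ge1$, then $2^J\le2/(L^2\varepsilon)$, $m_J\le16L^4$ and $N\le2L/\varepsilon^2$. Hence $\Phi\le C(n+L^7)/\varepsilon\le C\rho$. Since $T2^{-J}\le L^2\rho$, Lemma 3(d) shows that $\mathcal G^c$ contributes at most $C\rho$. On $\mathcal G$, a call during Thin is followed by loss at most $4\varepsilon T=4\rho$.

It remains to treat the case in which $\mathcal G$ holds and Thin makes no call. Then Lemma 3(c) applies, and its conclusions also hold trivially if $J=0$. Let $\beta$ be the best mean in $Q(q)$, and put $g=\mu^*-\beta$. Then $g\le8L^2\varepsilon$, and every arm pulled from now on has gap at most $32L^2\varepsilon$. The baseline step costs at most $qN\cdot32L^2\varepsilon\le128\rho$.

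**Step 2: a good event.** Give each player two fresh reward sequences for each arm, one for the baseline and one for the race. Define $Y_{p,a}$ from the race sequence as in Lemma 8. Let $\mathcal E$ be the event that the following hold.

- (E1) In each of the $2KM$ sequences, the average of the first $N$ terms is within $\varepsilon$ of the mean.
- (E2) $\sum_{a\in B^p(n)}Y_{p,a}\le\rho$ for every $p$.
- (E3) Every block $B^p(n)$ has at most $8L^4$ arms with mean above $\beta$.

These fail with probabilities at most $4KMe^{-2L}$, $M2^ne^{-4n}$ and $2Me^{-L}$, by Hoeffding's inequality, Lemma 8 and Lemma 11(b) respectively. So $\mathcal E^c$ contributes at most $32L^2\rho\Pr(\mathcal E^c)\le C\rho$. Assume $\mathcal E$ from now on. Then $|\hat\beta_p-\beta|\le\varepsilon$ and $\mu_{a_p}\ge\beta-2\varepsilon$.

**Step 3: the loss before the call.** If arm $a$ has index at least $\theta$ after $j\ge1$ pulls, then $(\theta-\mu_a-\varepsilon)j\le h+Y_{p,a}$. Hence, for $\theta>\mu_a+\varepsilon$,

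$$\#\{\text{pulls of $a$ made at index at least }\theta\}\le1+\frac{h+Y_{p,a}}{\theta-\mu_a-\varepsilon}. \tag{C.1}$$

All pulls chosen by index have index at least $\beta+\varepsilon$. By (C.1), their total shortfall below $\beta$ is at most $\sum_{a\in B^p(n)}(1+h+Y_{p,a})\le3\rho$. The default pulls of $a_p$ fall short by at most $2\varepsilon T=2\rho$ in total. So the first $\tau\le T$ rounds of the race cost each player at most

$$g\tau+5\rho. \tag{C.2}$$

**Step 4: the timing of the call.** Let $p^*$ be the first player whose block contains $a^*$. Let $Z$ be the variable $Z_{a^*}$ of Lemma 8 for that player's race sequence, so that $\mathbb EZ\le\varepsilon/8$.

Suppose first that $g\le\max\{4Z,8\varepsilon\}$. If there is a call, the chosen arm has mean at least $\max_pV_p-\varepsilon\ge\beta-2\varepsilon$. By (C.2), the loss from the start of the race is at most $gT+7\rho\le4ZT+15\rho$.

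Suppose now that $g>\max\{4Z,8\varepsilon\}$. For player $p^*$, the index of $a^*$ is always at least $\beta+3g/4$, which exceeds $\hat\beta_{p^*}+2\varepsilon$. Until $a^*$ is finished, this player therefore pulls only unfinished arms of index at least $\beta+3g/4$.

- By (C.1) and (E2), the arms with $\mu_a\le\beta$ take at most $n+4\rho/g\le5\rho/g$ of these pulls.
- By (E3), the other arms, including $a^*$, take at most $8L^4N$ pulls. This is at most $\rho/g$, because $8L^4Ng\le128L^7/\varepsilon\le\rho$.

So $a^*$ is finished within $6\rho/g$ rounds, unless a call comes earlier.

Every player has $V_p-\hat\beta_p-2\varepsilon\le g$, so no call comes earlier. Once $a^*$ is finished, $V_{p^*}-\hat\beta_{p^*}-2\varepsilon\ge g-4\varepsilon\ge g/2$. The race thus ends by round $\lceil12\rho/g\rceil$, and by (C.2) it costs at most $18\rho$. At the call, $\max_pV_p\ge\mu^*-\varepsilon$. The chosen arm then has gap at most $2\varepsilon$ and costs at most $2\rho$.

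In both cases the loss is at most $4ZT+20\rho$, whose expectation is at most $21\rho$. Adding the costs from Steps 1 and 2 proves the theorem. ∎

## Appendix D: Proofs of Lemma 5 and Theorem 4

### D.1 Proof of Lemma 5

Let $\mathcal H$ consist of the seed and all observations up to round $s$. The *solo run* of player $p$ is its play in $(s,t]$ if no communication takes place there. After a call of its own, we let it pull arm 1. Given $\mathcal H$, the solo runs are independent under every instance. The interval is silent exactly when no solo run contains a call, and in that case the solo runs are the actual play.

Write $\operatorname{avg}_a$ for $\frac1K\sum_a$. In Steps 1 and 2 we take $\kappa=\ln^2K/\ln(KM)$, and all probabilities are conditional on $\mathcal H$.

**Step 1: one player.** Put $\eta=\pi^2/32$, so that $\gamma=\eta^3/1024$, and put $\lambda=\delta^2t\le\gamma\kappa$. The likelihood ratio of a solo run under $P_a$ against $P_0$ is

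$$\Lambda_a=\prod_{\text{pulls of }a}\big(1+2\delta(2X-1)\big),$$

where $X$ is the reward of the pull. Let $D=\operatorname{avg}_a|\Lambda_a-1|$.

Under $P_0$, the running value of $\ln\Lambda_a$ is at most a martingale with steps bounded by $2\delta$. By the maximal Azuma–Hoeffding inequality, the probability that some running $\Lambda_a$ ever exceeds $K^{1/4}$ is at most $K\exp(-\ln^2K/(128\lambda))$.

Stop the vector martingale $(\Lambda_a-1)_a$ when this first happens. Each step changes one coordinate, by at most $2\delta K^{1/4}$. By Pinelis's inequality, its norm reaches $\eta\sqrt K$ with probability at most $2\exp(-\eta^2\sqrt K/(8\lambda))$.

If neither event occurs, then $D\le\eta$. Since $\sqrt K\ge(\ln^2K)/16$,

$$P_0(D>\eta)\le2K\exp\Big(-\frac{\eta^2\ln^2K}{128\lambda}\Big)\le2K(KM)^{-8/\eta}.$$

Also $\mathbb E_0D^2\le\max_a\mathbb E_0\Lambda_a^2\le e^{4\lambda}\le K$. By Cauchy–Schwarz,

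$$\mathbb E_0[D;\,D>\eta]\le\sqrt2K(KM)^{-4/\eta}\le\eta/M.$$

Hence $\mathbb E_0D\le2\eta$, and every event $F$ determined by the solo run satisfies

$$\operatorname{avg}_a|P_a(F)-P_0(F)|\le\mathbb E_0[D;F]\le\eta P_0(F)+\eta/M. \tag{D.1}$$

**Step 2: all players.** Let $v_p$ be the $P_0$-probability that the solo run of $p$ contains a call. Put $u=\prod_p(1-v_p)$, so that $\sum_pv_p\le\ln(1/u)$. Fix a player $p$ and a round $r\in(s,t]$. Let $f_a$ and $f_a^0$ be the probabilities, under $P_a$ and $P_0$, that the interval is silent and $A_{p,r}\ne a$. Then $\operatorname{avg}_af^0_a=(1-1/K)u\ge u/2$.

Both $f_a$ and $f_a^0$ are products of $M$ factors in $[0,1]$, one for each solo run. On average over $a$, the factors of player $p$ differ by at most $\frac12\mathbb E_0D\le\eta$. For each other player, apply (D.1) to the event that it calls. If $u\ge\pi/2$, this gives

$$\operatorname{avg}_a|f_a-f^0_a|\le\eta\big(2+\ln(1/u)\big)\le2\eta/\pi=\pi/16. \tag{D.2}$$

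**Step 3: scheduled protocols.** Here $\kappa=K$. Silence is determined by $\mathcal H$, so $u\in\{0,1\}$. When $u=1$, only the factor of player $p$ matters. Lemma 10 bounds the left side of (D.2) by $\sqrt{3\delta^2t/K}\le\sqrt{3\gamma}\le\pi/16$. So the same bound holds in this case.

**Step 4: average over the history.** By hypothesis $\mathbb E_0u\ge\pi$, so $\mathbb E_0[u;\,u\ge\pi/2]\ge\pi/2$. Therefore $\operatorname{avg}_a\mathbb E_0f_a\ge\pi/4-\pi/16$. By Lemma 10, changing the law of $\mathcal H$ from $P_0$ to $P_a$ costs at most $\sqrt{3\delta^2Ms/K}\le\pi/16$ on average. Thus, unconditionally,

$$\operatorname{avg}_aP_a(A_{p,r}\ne a)\ge\pi/8.$$

Multiply by $\delta$ and sum over $p$ and $r$. ∎

### D.2 Proof of Theorem 4

Put $W=M\kappa/K$ and $x=W^{2^{-R}}$. If $x<1024$, the theorem follows from (A.1). Otherwise define

$$t_i=T\cdot256^i\,x^{1-2^i}\quad(0\le i\le R),\qquad t_{R+1}=0 .$$

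Then $t_0=T$ and $t_{i+1}\le t_i/4$. For $i\le R$ we have $t_i\ge Tx/W\ge1024K$, because $T\ge KM$ and $\kappa\le K$. So the interval $I_i=(\lfloor t_{i+1}\rfloor,\lfloor t_i\rfloor]$ has length at least $t_i/2$.

There are $R+1$ disjoint intervals, and at most $R$ communication rounds in expectation. The $P_0$-probabilities that the intervals are silent therefore sum to at least 1. So some $I_i$ is silent with probability at least $\pi=2^{-i-1}$. Put $\gamma=2^{-25}\pi^6$ and

$$\delta^2=\gamma\,256^{i-1}\,\frac{xKT}{Mt_i^2}.$$

We check the conditions of Lemma 5.

- If $i<R$, then $t_i^2/t_{i+1}=256^{i-1}xT$, so $\delta^2Mt_{i+1}=\gamma K$. If $i=R$, the first condition is trivial.
- We have $\delta^2t_i=\gamma x^{2^i}K/(256M)\le\gamma\kappa$. Since $t_i\ge1024K$, this also gives $\delta\le1/4$.

Now $\pi^2\gamma\,256^{i-1}=2^{-41}$ for every $i$. Lemma 5 therefore gives

$$\mathscr R_T\ge\pi Mt_i\delta/16\ge2^{-25}\sqrt{xKMT}=2^{-25}\sqrt{KMT}\,W^{2^{-R-1}}.$$

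Since $W\ge1$, this proves the theorem. ∎

## Appendix E: Proof of Theorem 6

Put $W=Mn/K\in[1,M]$. We may assume $R\le\lceil\log_2L\rceil$, because at that value $W^{2^{-R-1}}\le M^{1/L}\le e$ already. Define

$$x=(L^3W)^{2^{-R}},\qquad\rho=\sqrt{\frac{KTLx}{M}},\qquad y=\frac{\rho}{nL^2},\qquad\nu_j=\frac{MT}{K}\,x^{1-2^{R+1-j}}\quad(1\le j\le R+1).$$

Direct substitution gives

$$\nu_1=Wy^2,\qquad\frac{K\nu_{R+1}}M=T,\qquad\frac{K\nu_{j+1}}{M}\sqrt{\frac L{\nu_j}}=\rho,\qquad\frac Ty\le ML\rho. \tag{E.1}$$

**Step 1: the first communication round.** Let $J\ge1$ be the least integer with $2^J\ge y$. Run Thin$(n,0,J,\lceil\nu_1\rceil)$. Its last pool is empty, so it ends with a call and outputs a set $H_1$. If $n=K$, only level $J$ is open, and the time of this call is fixed.

We have $m_J=2n$, $2^J\le2+2y$ and $\lceil\nu_1\rceil2^{-J}/W\le1+y$. Hence $\Phi\le C(\rho+nL^2)$. By Lemma 3(d) and (E.1), $\mathcal G^c$ contributes at most $C(\rho+nL^2)$ as well.

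**Step 2: the remaining rounds.** For $j=1,\dots,R-1$, the players share the task of pulling each arm of $H_j$ exactly $\lceil\nu_{j+1}\rceil$ times. They pad with arms of $H_j$ to $\lceil K\lceil\nu_{j+1}\rceil/M\rceil\le K\nu_{j+1}/M+2n$ rounds, and then communicate. The set $H_{j+1}$ consists of the arms whose average is within $2\sqrt{L/\nu_{j+1}}$ of the largest. After the last communication round, everyone pulls an arm of $H_R$.

Suppose $\mathcal G$ holds and every average in period $j$ is within $\sqrt{L/\nu_{j+1}}$ of its mean, for all $j$. By induction, $a^*\in H_j$ and all gaps in $H_j$ are at most $4\sqrt{L/\nu_j}$. By (E.1), each of the $R$ periods after a communication round costs a player at most $4\rho+2n$.

Some average is inaccurate with probability at most $2KRe^{-2L}$. On $\mathcal G$, the loss after Thin is always at most $4T\sqrt{L/\nu_1}\le4ML^{3/2}\rho$. So this case contributes at most $C\rho$.

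**Step 3: the total.** Each player's expected loss is at most $C(R\rho+nL^2)$, and

$$R\rho=R\,L^{1/2+3\cdot2^{-R-1}}\sqrt{KT/M}\;W^{2^{-R-1}}.$$

The factor $RL^{1/2+3\cdot2^{-R-1}}$ equals $L^{5/4}$ if $R=1$. Otherwise it is at most $\lceil\log_2L\rceil L^{7/8}\le CL^{5/4}$. ∎

## Appendix F: Proof of Theorem 7

### F.1 The Upper Bound

Put $n=\lceil K/M\rceil$, $b=\lceil K^{1/(R+1)}\rceil$, $k=n+b$ and $d_\ell=2^{-\ell}$. The players keep a common candidate set $H$, initially $[K]$. The pool $Q$ consists of $b$ independent uniform draws from $H$, made with the seed.

In epoch $j=1,2,\dots$, player $p$ starts afresh with the active set $B^p(n)\cup Q$. At level $\ell=1,\dots,j$ it pulls each active arm $(L+2j)4^\ell$ times, padding to $k$ arms. If $\ell<j$, it then keeps the arms whose average is within $6d_\ell$ of its largest. The epoch has length $T_j$ between $k(L+2j)4^j$ and $2k(L+2j)4^j$.

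At the end of the epoch, a player calls unless some arm of $Q$ has a level-$j$ average within $10d_j$ of its largest. At a call, $H$ becomes the set of arms for which some player's level-$j$ average is within $6d_j$ of the largest such average over all players. The pool is then redrawn.

After the $R$-th call, each player runs the policy of Lemma 9 alone, restarting on periods of length $\tau=1,2,4,\dots$. Arms of $H$ have bonus $\sqrt{\tau/|H|}$. The other arms have bonus $\sqrt\tau/K$, and are included only if $\tau\ge K^2$.

**Step 1: one epoch.** Call epoch $j$ *accurate* if every average at every level $\ell$ is within $d_\ell$ of its mean. This fails with probability at most $2KMje^{-2L-4j}$.

Let $\beta^p$ be the best mean in $B^p(n)\cup Q$. In an accurate epoch, induction on $\ell$ shows that all arms of this set within $8d_\ell$ of $\beta^p$ are active at level $\ell$, and that all active arms are within $16d_\ell$ of $\beta^p$. This has three consequences.

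- Each player's total shortfall below $\beta^p$ is at most $Ck(L+j)2^j$.
- If nobody calls, then a player holding $a^*$ does not call, so $Q$ has an arm of gap at most $12d_j$.
- If somebody calls, then every arm of $Q$ has gap greater than $8d_j$. The new candidate set satisfies

$$\{a:\Delta_a\le4d_j\}\subseteq H\subseteq\{a:\Delta_a\le8d_j\}. \tag{F.1}$$

**Step 2: the loss during the epochs.** After an accurate epoch $j$, the next pool has an arm of gap at most $12d_j$, with or without a call. So epoch $j$ costs a player at most $Ck(L+j)2^j$ if it and its predecessor are accurate. This bound is trivial for $j=1$.

If $T\le T_1$, the loss is at most $T\le C\sqrt{kLT}$. Otherwise let $i$ be the last epoch that starts by round $T$. Since $T\ge T_{i-1}$, the bounds above sum to at most

$$Ck(L+i)2^i\le C\sqrt{kT\ln(KMT)}.$$

Inaccurate epochs add at most $\sum_j2KMje^{-2L-4j}(T_j+T_{j+1})\le Ck\le C\sqrt{kT}$ in expectation.

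**Step 3: the candidate set shrinks.** Let $H_r$ be the candidate set after call $r$, with $H_0=[K]$. Put $U_r=|H_r|$ if that call occurs and all epochs up to it are accurate, and $U_r=0$ otherwise.

Suppose $U_r>0$. Successive calls occur in different epochs, so (F.1) gives $H_r\subseteq H_{r-1}$. Moreover, every arm of $H_r$ is strictly better than all $b$ arms drawn from $H_{r-1}$. Given $H_{r-1}$, the expected number of its arms with this property is at most $|H_{r-1}|/(b+1)$, by the symmetry of $b+1$ independent draws. Hence $\mathbb EU_R\le K/b^R\le b$.

**Step 4: the loss after the last call.** Consider a period of length $\tau$, and use Lemma 9 or the trivial bound $\tau$. The expected loss is at most $C\sqrt{|H|\tau}$ if $a^*\in H$, and at most $CK\sqrt\tau$ in every case. Summing over the periods gives at most

$$C\,\mathbb E\sqrt{U_RT}+CK\sqrt T\,\Pr(\text{some epoch is inaccurate})\le C\sqrt{bT}.$$

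Together with Step 2, this proves part (a). ∎

### F.2 The Lower Bound

Put $b=\lfloor K^{1/(R+1)}\rfloor$ and $\eta=1/(8(R+1))$, so that $1/b\le\eta$. Let $t_0=0$. For $1\le i\le R+1$, let $t_i=(4KM)^i$ and $\delta_i=\eta\sqrt{b/t_i}$.

Label $b^{R+1}$ arms by the words in $[b]^{R+1}$, and give all other arms the word $(0,\dots,0)$. Draw $z$ uniformly from $[b]^{R+1}$. An arm with word $w$ is Bernoulli with mean

$$\frac14+\sum_i\delta_i\mathbf 1\{w_i=z_i\}\in[1/4,3/4].$$

Some interval $(t_{i-1},t_i]$ is silent with probability at least $1/(R+1)$, where the probability includes the draw of $z$. Fix this $i$, a player $p$ and a round $r$ in the interval.

Consider the history up to $t_{i-1}$, followed by the solo run of $p$ as in Appendix D. This involves at most $Mt_{i-1}+t_i\le2t_i$ pulls. Condition on all letters of $z$ except $z_i$, and apply Lemma 10 to the instance with the $i$-th term removed. The arm in round $r$ of the solo run has $i$-th letter $z_i$ with probability at most

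$$\frac1b+\sqrt6\,\eta\le\frac1{2(R+1)}.$$

So, with probability at least $1/(2(R+1))$, the interval is silent and the arm actually pulled has gap at least $\delta_i$. Summing over $p$ and $r$ shows that, for some $z$,

$$\mathscr R_{t_i}\ge\frac{M(t_i/2)\delta_i}{2(R+1)}=\frac{M\sqrt{bt_i}}{32(R+1)^2}.$$

The bound (A.1) holds at the same horizon $T=t_i$. The larger of the two bounds proves part (b). ∎
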